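# Connectedness for the Upper Set Less Relation: A Sharp Threshold and Universality

Claude

*Autonomous unpublished manuscript*

We study set optimization problems with the upper set less relation whose values need not be convex. The feasible set is compact and convex, and the objective is cone-continuous with cone-compact values. A constant $\alpha\ge0$ measures the natural quasi cone-convexity of the objective, and a constant $\beta\ge 0$ bounds the nonconvexity of its values. If $\beta\le\alpha$, the minimal and weak minimal solution sets are connected. If $\beta>\alpha$, the possible weak minimal solution sets are exactly the nonempty closed subsets of the feasible set, and the possible minimal solution sets are exactly its nonempty $G_\delta$ subsets. Every nonempty closed subset is even the robust weakly efficient set of a linear problem with two objectives and a compact set of scenarios. With finitely many scenarios, deciding whether two robust weakly efficient solutions lie in the same component is PSPACE-hard.

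*Keywords:* Set optimization, upper set less relation, connectedness, weak convexity, robust multiobjective optimization, universality.

*2020 Mathematics Subject Classification:* 49J53, 90C29, 90C17.

## 1. Introduction

The upper set less relation compares two sets by their worst elements. It is the order behind minmax robust multiobjective optimization, where a decision is judged by the set of its outcomes over all scenarios [3, 8].

In convex optimization one expects to be able to pass continuously from any solution to any other. For vector problems, connectedness results go back at least to Naccache [14], and Makarov and Rachkovski [13] treated compact convex sets in infinite dimensions. For set problems with the lower relation, Han, Wang and Huang [5] proved arcwise connectedness under strictly natural quasi cone-convexity, and Han [4] considered approximate solutions. Jiménez [10] proved connectedness theorems for both relations by means of the oriented distance. Chen and Han [2] obtained contractibility for both relations under strictly quasi cone-convexlikeness.

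The two relations do not appear symmetrically in these results. For the upper relation, [10, Theorems 3.11 and 3.12] and [2, Theorem 4.1] require the values to be cone-convex, while the corresponding theorems for the lower relation do not. This requirement excludes typical robust problems, since the outcome set is usually nonconvex when the scenarios are finite in number or enter nonlinearly. Bokrantz and Fredriksson [1] showed that convex scalarizations can miss robust efficient solutions of convex problems. However, we know of no description of the solution sets in this situation.

In this paper we determine how much convexity of the values is needed for connectedness, and which solution sets occur when it is missing. The feasible set $S$ is compact and convex, the cone $K$ is closed and solid, and the objective is $(-K)$-continuous with $(-K)$-compact values. We assume that the objective is natural quasi convex with modulus $\alpha$ and that its values are weakly convex with modulus $\beta$ (Definition 2.3). The hypotheses of [10, Theorem 3.11] correspond to $\alpha=\beta=0$.

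Section 3 establishes a dichotomy. If $\beta\le\alpha$, the minimal and weak minimal solution sets are connected (Theorem 3.2). If $\beta>\alpha$, however small the difference, the weak minimal solution sets are precisely the nonempty closed subsets of $S$, and the minimal solution sets are precisely the nonempty $G_\delta$ subsets of $S$ (Theorem 3.7). These are the same sets that occur without any convexity assumption, and objectives with values in $\mathbb R^2$ realize all of them.

Section 4 shows that the phenomenon is already present in robust *linear* problems with two objectives.

- With a compact set of scenarios, every nonempty closed subset of a given $S$ is a robust weakly efficient set (Theorem 4.1).
- If $S$ may also be chosen, and may be infinite-dimensional, the minimal solution sets are, up to homeomorphism, exactly the nonempty Polish spaces (Theorem 4.2).
- With finitely many scenarios on a polytope, the robust weakly efficient set can have the homotopy type of any nonempty finite complex. Deciding whether two of its points lie in the same component is PSPACE-hard (Theorem 4.4).

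The connectedness half of the dichotomy is a short reduction to [13]. It uses the scalarization of [7, 2], an observation of Tanaka [16], and the classical idea of balancing strong against weak convexity (see [17]). The main work lies in the realization theorems. Theorem 4.2 is similar in spirit to the realization of Polish spaces as extreme boundaries of simplices [6].

## 2. Preliminaries

Let $X,Y$ be real normed spaces, let $S\subset X$ be nonempty, compact and convex, and let $K\subset Y$ be a closed pointed convex cone. We fix $e\in\operatorname{int}K$ and define the seminorm $|y|_e:=d(y,\mathbb Re)$. We write $y\le_K y'$ if $y'-y\in K$, and $y\ll_K y'$ if $y'-y\in\operatorname{int}K$. For nonempty $A,B\subset Y$,
$$A\le^u B\iff A\subset B-K,\qquad A\ll^u B\iff A\subset B-\operatorname{int}K .$$
Given $x_1,x_2\in S$ and $t\in[0,1]$, we put $x_t:=tx_1+(1-t)x_2$.

A set is *$(-K)$-compact* if each cover of it by sets $U-K$, with $U$ open, has a finite subcover. If $A$ is $(-K)$-compact, then $A-K$ is closed [12, Chapter 1, Proposition 3.3].

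**Definition 2.1.** A map $F:S\rightrightarrows Y$ is *admissible* if its values are nonempty and $(-K)$-compact and it is $(-K)$-continuous. The last condition means that, for each $z\in S$:

- (i) if $U\supset F(z)$ is open, then $F(x)\subset U-K$ for all $x$ near $z$;
- (ii) if $U$ is open and meets $F(z)$, then $F(x)$ meets $U+K$ for all $x$ near $z$.

Every Hausdorff continuous map with nonempty compact values is admissible.

**Definition 2.2.** A point $x\in S$ belongs to

- (i) $\operatorname{Min}_u(F,S)$ if $F(y)\le^uF(x)$, $y\in S$, implies $F(x)\le^uF(y)$;
- (ii) $\operatorname{wMin}_u(F,S)$ if $F(y)\ll^uF(x)$, $y\in S$, implies $F(x)\ll^uF(y)$;
- (iii) $\operatorname{sMin}_u(F,S)$ if $F(y)\le^uF(x)$, $y\in S$, implies $y=x$.

**Definition 2.3.** Let $\alpha,\beta\ge0$.

- (i) $F$ is *natural quasi $\alpha$-convex* if, for all $x_1,x_2\in S$ and $t\in(0,1)$, there is $\lambda\in[0,1]$ with the following property: for each $y\in F(x_t)$ there are $y_1\in F(x_1)$ and $y_2\in F(x_2)$ such that
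$$y+\alpha\lambda(1-\lambda)|y_1-y_2|_e^2\,e\ \le_K\ \lambda y_1+(1-\lambda)y_2. \tag{1}$$
If one can always take $\lambda=t$, then $F$ is *$\alpha$-convex*.
- (ii) A set $A\subset Y$ is *$\beta$-weakly convex* if, for all $a_1,a_2\in A-K$ and $\lambda\in[0,1]$,
$$\lambda a_1+(1-\lambda)a_2-\beta\lambda(1-\lambda)|a_1-a_2|_e^2\,e\in A-K. \tag{2}$$

We denote by $\mathcal F(\alpha,\beta)$ the class of admissible, natural quasi $\alpha$-convex maps on $S$ with $\beta$-weakly convex values. Here $(Y,K,e)$ is allowed to vary.

**Remark 2.4.** (i) For $\alpha=0$ we recover natural quasi $\le_K^u$-convexity and $\le^u_K$-convexity as defined in [10]. A set $A$ is $0$-weakly convex exactly when $A-K$ is convex. As in [10], $F$ is *strictly natural quasi convex* if, for $x_1\ne x_2$ and $t\in(0,1)$, there is $\lambda\in[0,1]$ with $F(x_t)\ll^u\lambda F(x_1)+(1-\lambda)F(x_2)$. It is *strictly convex* if one can take $\lambda=t$.

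(ii) A nonempty compact set $\mathcal U\subset C(S,Y)$ of *scenarios* defines the Hausdorff continuous, compact valued map
$$F_{\mathcal U}(x):=\{a(x):a\in\mathcal U\}.$$
When $K=\mathbb R^m_+$, the sets $\operatorname{wMin}_u(F_{\mathcal U},S)$ and $\operatorname{sMin}_u(F_{\mathcal U},S)$ are the robust weakly efficient and robust strictly efficient sets of [3].

To an admissible $F$ we associate the function
$$\gamma(x,z):=\inf\{r\in\mathbb R:F(x)\subset re+F(z)-K\},\qquad x,z\in S .$$
The following properties are known (see [2, Section 4]). We include a proof for completeness.

**Lemma 2.5.** *If $F$ is admissible, then $\gamma$ is finite and continuous, the infimum is attained, $\gamma(x,x)=0$ and $\gamma(x,z)\le\gamma(x,y)+\gamma(y,z)$. Moreover,*
$$F(x)\le^uF(z)\iff\gamma(x,z)\le0,\qquad F(x)\ll^uF(z)\iff\gamma(x,z)<0 .$$

**Proof.** By $(-K)$-compactness, each value lies in $ne-K$ for some $n$, so $\gamma<+\infty$. Choose $w\in Y^*$ nonnegative on $K$ with $w(e)=1$, and set $q_w(x):=\sup w(F(x))\in\mathbb R$. Then
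$$q_w(x)-q_w(z)\le\gamma(x,z). \tag{3}$$
Hence $\gamma$ is finite and $\gamma(x,x)=0$. The triangle inequality is immediate. Since $F(z)-K$ is closed, the infimum is attained, which gives the first equivalence. The second follows by applying $(-K)$-compactness to the open sets $F(z)-re-\operatorname{int}K$, $r>0$, whose union is $F(z)-\operatorname{int}K$.

Fix $z\in S$ and $r>0$. Definition 2.1(i), with $U=F(z)+re-\operatorname{int}K$, gives $\gamma(x,z)\le r$ for $x$ near $z$. Next, cover $F(z)$ by finitely many sets $y_i+re-\operatorname{int}K$ with $y_i\in F(z)$. By Definition 2.1(ii), for $x$ near $z$ the set $F(x)$ meets every $y_i-re+\operatorname{int}K$, so $\gamma(z,x)\le2r$. Continuity now follows from the triangle inequality. $\square$

Consequently, $x\in\operatorname{wMin}_u(F,S)$ if and only if no $y\in S$ satisfies $F(y)\ll^uF(x)$, and $\operatorname{Min}_u(F,S)\subset\operatorname{wMin}_u(F,S)$. Moreover, the map
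$$f:S\to C(S),\qquad f(x):=\gamma(x,\cdot),$$
is continuous, and
$$F(x)\le^uF(x')\iff f(x)\le f(x')\ \text{pointwise}. \tag{4}$$
The direct implication in (4) is the triangle inequality, and the converse follows by evaluating at $x'$.

The next lemma lists the restrictions on solution sets that hold without convexity. Its first assertion is contained in [10, Proposition 3.2].

**Lemma 2.6.** *If $F$ is admissible, then $\operatorname{wMin}_u(F,S)$ is closed and $\operatorname{Min}_u(F,S)$ is a $G_\delta$ set. For each $x\in S$ there is $y\in\operatorname{Min}_u(F,S)$ with $F(y)\le^uF(x)$. In particular, both sets are nonempty.*

**Proof.** The first set is $\bigcap_{y\in S}\{x:\gamma(y,x)\ge0\}$, which is closed. Let $(z_n)$ be dense in $S$ and put $\Phi(x):=\sum_n2^{-n}\gamma(x,z_n)$. If $f(y)\le f(x)$, then $\Phi(y)\le\Phi(x)$, with equality only when $f(y)=f(x)$. Hence a minimizer of $\Phi$ on the compact set $\{y:f(y)\le f(x)\}$ is a minimal solution. Also, $S\setminus\operatorname{Min}_u(F,S)$ is the union over $k\in\mathbb N$ of the compact sets
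$$\{x\in S:\ f(y)\le f(x)\text{ and }\Phi(y)\le\Phi(x)-1/k\text{ for some }y\in S\}.\qquad\square$$

We shall use two classical results.

**Lemma 2.7.** [13] *Let a Banach space be ordered by a closed pointed convex cone $P$, and suppose that some continuous linear functional is positive on $P\setminus\{0\}$. Then the set of minimal points of each nonempty compact convex set is arcwise connected.*

**Lemma 2.8.** [15, Chapter I] *Let $\preceq$ be a partial order with closed graph on a compact Hausdorff space $Z$. If $x\not\preceq y$, there is a continuous increasing function $g:Z\to[0,1]$ with $g(x)>g(y)$.*

## 3. Connectedness and universality

We begin with the case $\beta\le\alpha$, in which the problem is a natural quasi convex vector problem in disguise.

**Proposition 3.1.** *Let $\beta\le\alpha$ and $F\in\mathcal F(\alpha,\beta)$. For all $x_1,x_2\in S$ and $t\in(0,1)$ there is $\lambda\in[0,1]$ such that $f(x_t)\le\lambda f(x_1)+(1-\lambda)f(x_2)$.*

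**Proof.** Take $\lambda$ as in Definition 2.3(i). Fix $z\in S$, and put $r_i:=\gamma(x_i,z)$ and $r:=\lambda r_1+(1-\lambda)r_2$. Let $y\in F(x_t)$, and let $y_1,y_2$ satisfy (1). The points $a_i:=y_i-r_ie$ lie in $F(z)-K$, and $|a_1-a_2|_e=|y_1-y_2|_e$. Since $\beta\le\alpha$,
$$y-re\ \le_K\ \lambda a_1+(1-\lambda)a_2-\beta\lambda(1-\lambda)|a_1-a_2|_e^2\,e .$$
By (2), the right-hand side belongs to $F(z)-K$. Thus $\gamma(x_t,z)\le r$. $\square$

**Theorem 3.2.** *If $\beta\le\alpha$ and $F\in\mathcal F(\alpha,\beta)$, then $\operatorname{Min}_u(F,S)$ and $\operatorname{wMin}_u(F,S)$ are connected.*

**Proof. Step 1.** Let $P$ be the cone of nonnegative functions in $C(S)$. Then $f(S)+P$ is convex (cf. [16]). Indeed, given $x_1,x_2\in S$, consider the compact set
$$\{(t,\lambda)\in[0,1]^2:f(x_t)\le\lambda f(x_1)+(1-\lambda)f(x_2)\}.$$
By Proposition 3.1, its section over each $t$ is a nonempty interval, so it is connected. It contains $(0,0)$ and $(1,1)$, and therefore its second coordinate takes every value in $[0,1]$.

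**Step 2.** The set $Q:=\overline{\operatorname{conv}}f(S)$ is compact, and $f(S)\subset Q\subset f(S)+P$ because $f(S)+P$ is closed and convex. Hence $Q$ and $f(S)$ have the same set $E$ of minimal points. With $(z_n)$ dense in $S$, the functional $p\mapsto\sum_n2^{-n}p(z_n)$ is positive on $P\setminus\{0\}$. So $E$ is connected by Lemma 2.7.

**Step 3.** By (4), $\operatorname{Min}_u(F,S)=f^{-1}(E)$. The restriction $f^{-1}(E)\to E$ is a closed continuous surjection. Its fibre over $p$ is $\{x:f(x)\le p\}$, which is convex by Proposition 3.1. Thus $\operatorname{Min}_u(F,S)$ is connected.

**Step 4.** If $x\in\operatorname{wMin}_u(F,S)$, the convex set $\{y:f(y)\le f(x)\}$ contains $x$ and lies in $\operatorname{wMin}_u(F,S)$. By Lemma 2.6 it meets $\operatorname{Min}_u(F,S)$. So $\operatorname{wMin}_u(F,S)$ is connected too. $\square$

**Corollary 3.3.** *Let $\mu\ge0$ and $L>0$. Suppose that every scenario $a\in\mathcal U$ satisfies*
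$$a(x_t)+\mu t(1-t)\|x_1-x_2\|^2e\le_Kta(x_1)+(1-t)a(x_2),\qquad |a(x_1)-a(x_2)|_e\le L\|x_1-x_2\| \tag{5}$$
*for all $x_1,x_2\in S$ and $t\in[0,1]$. If $F_{\mathcal U}$ has $\beta$-weakly convex values and $\beta L^2\le\mu$, then $\operatorname{Min}_u(F_{\mathcal U},S)$ and $\operatorname{wMin}_u(F_{\mathcal U},S)$ are connected.*

**Proof.** Taking $y_i=a(x_i)$ in (1) shows that $F_{\mathcal U}$ is $(\mu/L^2)$-convex. $\square$

We turn to the case $\beta>\alpha$. The first step is to construct an order with prescribed minimal elements.

**Lemma 3.4.** *Let $G$ be a nonempty $G_\delta$ subset of a compact metric space $Z$. There are continuous functions $g_n:Z\to[0,1]$, $n\ge1$, such that*
$$x\preceq y\ :\Longleftrightarrow\ g_n(x)\le g_n(y)\ \text{ for all }n$$
*defines a partial order whose set of minimal elements is $G$.*

**Proof.** We may assume that the metric is bounded by $1$. Write $\overline G\setminus G=\bigcup_nB_n$ with $B_n$ compact, and set
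$$C_n:=B_n\cup\{x\in Z:1/(n+1)\le d(x,G)\le1/n\}.$$
These compact sets have union $Z\setminus G$. Choose finite sets $N_n\subset G$ such that each point of $C_n$ is within distance $2/n$ of a point of $N_n$. Let $R$ be the union of the diagonal of $Z\times Z$ and the sets
$$R_n:=\{(y,x)\in N_n\times C_n:d(x,y)\le2/n\}.$$
Each $R_n$ is compact and these sets approach the diagonal, so $R$ is closed. All nondiagonal pairs of $R$ lie in $G\times(Z\setminus G)$. Therefore $R$ is a partial order in which the points of $G$ are minimal. Each point outside $G$ lies strictly above a point of some $N_n$.

By Lemma 2.8, the open sets $\{(x,y):g(x)>g(y)\}$, with $g:Z\to[0,1]$ continuous and $R$-increasing, cover the complement of $R$. A countable subcover provides the functions $g_n$. $\square$

In all the constructions below, $Y=\mathbb R^2$ carries the maximum norm, $K=\mathbb R^2_+$ and $e=(1,1)$. We use the coordinates $\langle s,r\rangle:=(r+s,\,r-s)$. Then $|\langle s,r\rangle|_e=|s|$ and
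$$\langle s,r\rangle\le_K\langle s',r'\rangle\iff r'-r\ge|s'-s|, \tag{6}$$
with strict inequality for $\ll_K$. For a function $h$ on a compact interval $J$, put $\Gamma(h):=\{\langle s,h(s)\rangle:s\in J\}$.

**Lemma 3.5.** *Let $h:J\to\mathbb R$ be $1$-Lipschitz.*

- (i) *For $s\in J$, the point $\langle s,r\rangle$ lies in $\Gamma(h)-K$ if and only if $r\le h(s)$. It lies in $\Gamma(h)-\operatorname{int}K$ if and only if $r<h(s)$.*
- (ii) *If $h(s)-\beta s^2$ is concave on $J$, then $\Gamma(h)$ is $\beta$-weakly convex.*

**Proof.** Let $\tilde h(s):=\max_{s'\in J}(h(s')-|s-s'|)$ for $s\in\mathbb R$. By (6), $\Gamma(h)-K$ and $\Gamma(h)-\operatorname{int}K$ are described by $r\le\tilde h(s)$ and $r<\tilde h(s)$, respectively. The function $\tilde h$ equals $h$ on $J$, has slope $1$ to the left of $J$, and has slope $-1$ to the right. This proves (i). In case (ii), it also shows that $\tilde h(s)-\beta s^2$ is concave on $\mathbb R$. Hence
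$$\lambda\tilde h(s_1)+(1-\lambda)\tilde h(s_2)-\beta\lambda(1-\lambda)(s_1-s_2)^2\le\tilde h(\lambda s_1+(1-\lambda)s_2),$$
which gives (2). $\square$

For $0\le\alpha<\beta$ we set
$$\kappa:=\frac{\alpha+\beta}2,\qquad\rho:=\frac1{4\beta},\qquad J:=[-\rho,\rho].$$
The next proposition shows that the excess curvature $\kappa-\alpha$ of a parabola can absorb a small multiple of a nonconvex problem.

**Proposition 3.6.** *Let $0\le\alpha<\beta$. Let $u:S\times J\to\mathbb R$ be continuous and of class $C^2$ in $s$, with $\partial_su$ and $\partial_s^2u$ bounded. Put*
$$h_x(s):=\kappa s^2+\varepsilon u(x,s),\qquad F(x):=\Gamma(h_x).$$
*For all sufficiently small $\varepsilon>0$, the map $F$ is Hausdorff continuous with compact $\beta$-weakly convex values, and*
$$F(x)\le^uF(x')\iff u(x,\cdot)\le u(x',\cdot),\qquad F(x)\ll^uF(x')\iff u(x,\cdot)<u(x',\cdot)\text{ on }J. \tag{7}$$
*Moreover, the following hold for all sufficiently small $\varepsilon>0$.*

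- (i) *If $u(x,s)=0$ whenever $|s|\ge\rho/2$, then $F$ is natural quasi $\alpha$-convex.*
- (ii) *If $u$ is Lipschitz and $u(\cdot,s)$ is convex whenever $|s|\ge\rho/2$, then $F$ is $\alpha$-convex. If these functions $u(\cdot,s)$ are strictly convex, then $F$ is also strictly convex.*

**Proof.** We have $2\kappa\rho<1/2$ and $\kappa<\beta$. So, for small $\varepsilon$, every $h_x$ is $1$-Lipschitz and satisfies $h_x''\le2\beta$. The first assertions then follow from Lemma 3.5.

Let $y=\langle s,h_{x_t}(s)\rangle\in F(x_t)$. We look for $y_i=\langle s_i,h_{x_i}(s_i)\rangle$ with $\lambda s_1+(1-\lambda)s_2=s$. For such points, (1) reads
$$\Theta:=\lambda h_{x_1}(s_1)+(1-\lambda)h_{x_2}(s_2)-h_{x_t}(s)-\alpha\lambda(1-\lambda)(s_1-s_2)^2\ge0 .$$

(i) Take $\lambda=1/2$. If $|s|\ge\rho/2$, then $s_1=s_2=s$ gives $\Theta=0$. Otherwise, $s_{1,2}=s\pm\rho/2$ gives
$$\Theta\ge(\kappa-\alpha)\rho^2/4-2\varepsilon\|u\|_\infty,$$
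which is positive for small $\varepsilon$.

(ii) Take $\lambda=t$. If $|s|\ge\rho/2$, choose $s_1=s_2=s$. Then $\Theta\ge0$ by convexity of $u(\cdot,s)$, and $\Theta>0$ if this function is strictly convex and $x_1\neq x_2$. If $|s|<\rho/2$, choose $s_1=s+(1-t)\rho/2$ and $s_2=s-t\rho/2$. Let $M$ be a Lipschitz constant of $u$ for the sum metric. Since $\|x_1-x_t\|=(1-t)\|x_1-x_2\|$ and $\|x_2-x_t\|=t\|x_1-x_2\|$,
$$\Theta\ge t(1-t)\Big[(\kappa-\alpha)\rho^2/4-2\varepsilon M(\operatorname{diam}S+\rho/2)\Big].$$
The bracket is positive for small $\varepsilon$, independently of $x_1,x_2,t,s$. Finally, $\Theta>0$ implies $y\ll_Kty_1+(1-t)y_2$, which proves the last assertion. $\square$

From now on, $b:J\to[0,1]$ is a smooth function with $b(0)=1$ that vanishes for $|s|\ge\rho/2$.

**Theorem 3.7.** *Let $0\le\alpha<\beta$, and let $S$ be any nonempty compact convex subset of a normed space.*

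- (i) *A set $C\subset S$ equals $\operatorname{wMin}_u(F,S)$ for some $F\in\mathcal F(\alpha,\beta)$ if and only if it is nonempty and closed.*
- (ii) *A set $G\subset S$ equals $\operatorname{Min}_u(F,S)$ for some $F\in\mathcal F(\alpha,\beta)$ if and only if it is a nonempty $G_\delta$ set.*

*In both cases, $F$ can be chosen Hausdorff continuous, with $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and arcs as values. In (i), it can be chosen $\alpha$-convex and strictly convex. In (ii), it can be chosen so that $G=\operatorname{sMin}_u(F,S)$ as well.*

**Proof.** The conditions are necessary by Lemma 2.6.

(i) Fix $x_0\in C$. Since $S$ is separable, there are functionals $\ell_n\in X^*$ of norm at most $1$ that separate the points of $S$. The function $q(x):=\sum_n2^{-n}\ell_n(x-x_0)^2$ is Lipschitz and strictly convex on $S$, and it vanishes only at $x_0$. Apply Proposition 3.6(ii) to
$$u(x,s):=b(s)\,d(x,C)+(1-b(s))\,q(x).$$
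If $x\notin C$, then $u(x,\cdot)>0=u(x_0,\cdot)$ on $J$, so $F(x_0)\ll^uF(x)$. If $x\in C$, then $u(x,0)=0\le u(y,0)$ for all $y\in S$, so no $y$ satisfies $F(y)\ll^uF(x)$.

(ii) Take the functions $g_n$ of Lemma 3.4 with $Z=S$. Let $b_n\ge0$ be nonzero smooth functions with pairwise disjoint supports in $(-\rho/2,\rho/2)$. Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n\|b_n\|_{C^2}<\infty$, and apply Proposition 3.6(i) to
$$u(x,s):=\sum_n\varepsilon_ng_n(x)b_n(s). \tag{8}$$
By (7), $F(x)\le^uF(x')$ if and only if $x\preceq x'$. As $\preceq$ is antisymmetric, $\operatorname{Min}_u(F,S)=\operatorname{sMin}_u(F,S)=G$. $\square$

**Remark 3.8.** (i) Taking $\alpha=0$ shows that the convexity of the values cannot be removed from [10, Theorem 3.11]. For the same reason, it cannot be removed from the assertion on weak minimal solutions in [2, Theorem 4.1].

(ii) It cannot be removed from [10, Theorem 3.12] either. On $S=[0,1]$, take
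$$u(x,s)=b(s)\min\{2/3,\,1-x\}+(1-b(s))x^2 .$$
Proposition 3.6(ii) gives a strictly convex $F$, and by (7) its minimal solution set is $\{0\}\cup(1/3,1]$.

(iii) If $G$ is closed, the choice $u(x,s)=b(s)d(x,G)$ gives an $\alpha$-convex map with $\operatorname{Min}_u(F,S)=G$. For a general $G_\delta$ set, our construction gives only a natural quasi $\alpha$-convex map. We do not know whether $\lambda=t$ can always be achieved on the given set $S$.

The next example shows that the constant in Corollary 3.3 is also sharp.

**Example 3.9.** Let $0<\alpha<\beta$ and $S=[0,1]$, and let $C\subset S$ be closed with $0\in C$. Choose a smooth $g\ge0$ whose zero set in $S$ is $C$. For a small $L\in(0,\rho/2]$, put $\mu:=\alpha L^2$ and
$$h_x(s):=\kappa s^2+\mu(1-b(s))x^2+L^3b(s)g(x).$$
For $x\in S$ and $|s|\le\rho/2$, define $\sigma(y):=s+L(y-x)\in J$ and $H(y):=h_y(\sigma(y))$. Uniformly in $x,y,s$, we have $H''(y)\ge2\kappa L^2-O(L^3)\ge2\mu$ when $L$ is small. So the scenario
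$$y\mapsto\langle\sigma(y),\ H(x)+H'(x)(y-x)+\mu(y-x)^2\rangle$$
takes its value at $y$ in $\Gamma(h_y)-K$, and it equals $\langle s,h_x(s)\rangle$ at $y=x$. Let $\mathcal U$ consist of these maps and of the maps $y\mapsto\langle s,\kappa s^2+\mu y^2\rangle$ with $\rho/2\le|s|\le\rho$.

Then $\mathcal U$ is compact, (5) holds, and $F_{\mathcal U}(y)-K=\Gamma(h_y)-K$. For small $L$, the values are $\beta$-weakly convex by Lemma 3.5. The argument of Theorem 3.7(i), with $x_0=0$, gives $\operatorname{wMin}_u(F_{\mathcal U},S)=C$. Here $\beta L^2/\mu=\beta/\alpha$ can be any number greater than $1$.

The set in Remark 3.8(ii) is not closed. The following result shows that this is no accident.

**Proposition 3.10.** *Let $F$ be admissible and strictly natural quasi convex, with no convexity assumption on its values. If $\operatorname{Min}_u(F,S)$ is closed and equals $\operatorname{sMin}_u(F,S)$, then it is connected.*

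**Proof.** By (3), the function $q:=q_w$ is continuous, and $F(y)\le^uF(x)$ implies $q(y)\le q(x)$. The supremum defining $q$ is attained by $(-K)$-compactness, and $w>0$ on $\operatorname{int}K$. Hence $q(x_t)<\max\{q(x_1),q(x_2)\}$ for $x_1\ne x_2$ and $t\in(0,1)$.

Suppose that $\operatorname{Min}_u(F,S)$ is the union of two disjoint nonempty compact sets $G_0$ and $G_1$. Let $c_i$ minimize $q$ on $G_i$, where we may assume $q(c_0)\le q(c_1)$. Take points $z_k\to c_1$ in the open segment between $c_0$ and $c_1$, so that $q(z_k)<q(c_1)$. Lemma 2.6 gives minimal solutions $y_k$ with $F(y_k)\le^uF(z_k)$. Since $q(y_k)<q(c_1)$, they lie in $G_0$. A cluster point $y\in G_0$ satisfies $F(y)\le^uF(c_1)$, which contradicts $c_1\in\operatorname{sMin}_u(F,S)$. $\square$

## 4. Linear problems with two objectives

By a *linear problem* we mean $F_{\mathcal U}$, where $\mathcal U\subset C(S,\mathbb R^2)$ is a nonempty compact set of restrictions of continuous affine maps $X\to\mathbb R^2$, and $K=\mathbb R^2_+$. Every such map is admissible and $0$-convex. If $\mathcal U$ is convex, then so are the values, and Theorem 3.2 applies. We now drop the convexity of $\mathcal U$. In this section, $J:=[-1/4,1/4]$.

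**Theorem 4.1.** *Let $S$ be any nonempty compact convex subset of a normed space. A set $C\subset S$ is the robust weakly efficient set of a linear problem on $S$ if and only if it is nonempty and closed.*

**Proof.** Necessity follows from Lemma 2.6, so let $C$ be nonempty and closed. Fix $x_0\in C$, a Cantor set $T\subset[-1/8,1/8]$ and a continuous surjection $\pi:T\to C$ (see [11, Theorem 4.18]). Put $p(s):=\langle s,s^2\rangle$ and $\Gamma:=p(J)$. Note that
$$|s^2-s'^2|\le\tfrac12|s-s'|\qquad(s,s'\in J). \tag{9}$$

**Step 1.** Let $\mathcal U$ consist of all affine maps $a=\langle\sigma,\varrho\rangle$, with $\sigma,\varrho:X\to\mathbb R$ $1$-Lipschitz and $\|a(x_0)\|\le1$, that satisfy:

- (a) $a(x_0)\in\Gamma-K$;
- (b) there is no $s'\in T$ with $p(s')\ll_Ka(\pi(s'))$.

Both conditions are preserved under pointwise limits. By the Banach–Alaoglu theorem and equicontinuity, $\mathcal U$ is compact in $C(S,\mathbb R^2)$. By (6) and (9), it contains the constant maps with values in $\Gamma$.

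Write $F:=F_{\mathcal U}$. Then $\Gamma\subset F(y)$ for all $y\in S$, and $F(x_0)\subset\Gamma-K$. It follows that
$$x\notin\operatorname{wMin}_u(F,S)\iff\Gamma\subset F(x)-\operatorname{int}K. \tag{10}$$
By (b), $p(s')\notin F(\pi(s'))-\operatorname{int}K$ for every $s'\in T$. Therefore $C\subset\operatorname{wMin}_u(F,S)$.

Now let $x\in S\setminus C$ and $s\in J$. In view of (10), it remains to find $a\in\mathcal U$ with $p(s)\ll_Ka(x)$.

**Step 2.** Suppose that $s\notin T$. Choose $\ell\in X^*$ with $\ell(x-x_0)>0$, scaled so that $\|\ell\|\le1$ and $|\ell(y-x_0)|<d(s,T)/2$ for $y\in S$. Put
$$a(y):=\langle s,\ s^2+\ell(y-x_0)\rangle .$$
Then $a(x_0)=p(s)$ and $p(s)\ll_Ka(x)$. For $s'\in T$ and $y\in S$, (9) gives $s^2+\ell(y-x_0)-s'^2<|s-s'|$. So (b) holds and $a\in\mathcal U$.

**Step 3.** Suppose that $s\in T$. Since $x\notin C$, there is $\ell\in X^*$ with $\ell(x_0-x)\ne0$ and $\ell(\pi(s)-x)\ne0$. Scale it so that $\|\ell\|\le1$ and $|\ell(y-x)|\le1/8$ for $y\in S$. Put $\sigma(y):=s+\ell(y-x)$, which lies in $J$ for $y\in S$. For $\delta>0$, define
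$$a_\delta(y):=\langle\sigma(y),\ s^2+2s\,\ell(y-x)+\delta\rangle=\langle\sigma(y),\ \sigma(y)^2-\ell(y-x)^2+\delta\rangle .$$
This map is affine, and $a_\delta(x)=p(s)+\delta e$. If $\delta\le\ell(x_0-x)^2$, it satisfies (a) and the norm bounds of Step 1.

Suppose that (b) fails for a sequence $\delta_k\to0$, at points $s_k\in T$, and let $c_k:=\pi(s_k)$. By (6) and (9),
$$\ell(c_k-x)^2+\tfrac12|\sigma(c_k)-s_k|<\delta_k .$$
Hence $\ell(c_k-x)\to0$, so $\sigma(c_k)\to s$ and $s_k\to s$. By continuity of $\pi$ we get $\ell(\pi(s)-x)=0$, a contradiction. Thus $a_\delta\in\mathcal U$ for all small $\delta$, and the proof is complete. $\square$

For minimal solutions we obtain a classification up to homeomorphism. The idea is to pass to probability measures and to make every genuine mixture worse than some Dirac measure.

**Theorem 4.2.** *A topological space $G$ is homeomorphic to $\operatorname{Min}_u(F_{\mathcal U},S)$ for some linear problem, on some compact convex subset $S$ of a normed space, if and only if $G$ is nonempty and Polish. The problem can be chosen so that $\operatorname{Min}_u(F_{\mathcal U},S)=\operatorname{sMin}_u(F_{\mathcal U},S)$.*

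**Proof.** Polish spaces are exactly the spaces homeomorphic to $G_\delta$ subsets of compact metric spaces [11, Theorems 3.11 and 4.14]. So necessity follows from Lemma 2.6. For sufficiency, let $G$ be a nonempty $G_\delta$ subset of a compact metric space $Z$, and take $g_n$ and $\preceq$ from Lemma 3.4.

**Step 1: the problem.** The functions $g_n$ separate points, so
$$d_1(z,z'):=\sum_n2^{-n}|g_n(z)-g_n(z')|,\qquad d_2(z,z'):=\sum_n4^{-n}|g_n(z)-g_n(z')|$$
are compatible metrics on $Z$. Define $u$ on $Z\times J$ by (8), now with the supports of the $b_n$ in $(-1/8,1/8)$. Take the $\varepsilon_n$ so small that
$$|\partial_su|\le\tfrac14,\qquad|\partial^2_su|\le1,\qquad|u(z,s)-u(z',s)|\le2^{-12}d_2(z,z'). \tag{11}$$
Put $h_z(s):=s^2+u(z,s)$. Then $h_z$ is $1$-Lipschitz and $h_z(s)-s^2/2$ is convex.

Let $\mathcal H$ be the set of functions $\sigma:Z\to J$ with $|\sigma(z)-\sigma(z')|^2\le d_1(z,z')$ for all $z,z'$. It is compact in $C(Z)$. Its span is dense, because it contains a nonzero multiple of every $d_1$-Lipschitz function. On the space $X$ of finite signed Borel measures on $Z$, define
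$$a_\sigma(\nu):=\int_Z\big\langle\sigma(z),h_z(\sigma(z))\big\rangle\,d\nu(z)\quad(\sigma\in\mathcal H),\qquad\|\nu\|:=\sup_{\sigma\in\mathcal H}\|a_\sigma(\nu)\| .$$
This is a norm, and each $a_\sigma$ is linear and continuous for it.

Let $S$ be the set of probability measures. The integrands form a compact subset of $C(Z,\mathbb R^2)$, so the norm induces the weak$^*$ topology on $S$. Thus $S$ is compact and convex, the map $z\mapsto\delta_z$ is an embedding, and $\mathcal U:=\{a_\sigma:\sigma\in\mathcal H\}$ is compact in $C(S,\mathbb R^2)$. For $F:=F_{\mathcal U}$ we have $F(\delta_z)=\Gamma(h_z)$. By Lemma 3.5,
$$F(\delta_z)\le^uF(\delta_{z'})\iff z\preceq z'. \tag{12}$$

**Step 2: mixtures are dominated.** We claim that if $\nu\in S$ is not a Dirac measure, then there is $z\in Z$ with
$$F(\delta_z)\le^uF(\nu)\quad\text{and}\quad F(\nu)\not\le^uF(\delta_z). \tag{13}$$
Put $D:=\iint d_2\,d\nu\,d\nu>0$, and choose $z$ with $\int d_2(z,\cdot)\,d\nu\le D$. Since $\sum_n2^{-n}=1$, there is an $n$ such that $v:=2^{-n}g_n$ satisfies
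$$\iint|v(z')-v(z'')|\,d\nu(z')\,d\nu(z'')\ge D .$$
Let $m$ be a median of $v$ under $\nu$, and set $\varphi:=\operatorname{sgn}(v-m)\sqrt{|v-m|}$. Then $|\varphi|\le1$, $|\varphi(z')-\varphi(z'')|^2\le2d_1(z',z'')$, and
$$\int\varphi^2d\nu=\int|v-m|\,d\nu\ge D/2 .$$
The sets $\{\varphi>0\}$ and $\{\varphi<0\}$ have measure at most $1/2$. The Cauchy–Schwarz inequality therefore gives $(\int\varphi\,d\nu)^2\le\frac12\int\varphi^2d\nu$. Consequently, $\tau:=\frac1{16}(\varphi-\int\varphi\,d\nu)$ satisfies
$$\int\tau\,d\nu=0,\qquad|\tau|\le\tfrac18,\qquad\int\tau^2d\nu\ge2^{-10}D .$$

If $|s|\le1/8$, then $\sigma:=s+\tau$ belongs to $\mathcal H$, and $a_\sigma(\nu)=\langle s,r\rangle$ for some $r$. By (11) and Jensen's inequality for $h_z(s)-s^2/2$,
$$r\ge\int h_z(s+\tau)\,d\nu-2^{-12}D\ge h_z(s)+\tfrac12\int\tau^2d\nu-2^{-12}D>h_z(s).$$
If $1/8<|s|\le1/4$, the constant function $\sigma=s$ gives $a_\sigma(\nu)=\langle s,h_z(s)\rangle$. Now (13) follows from Lemma 3.5(i).

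**Step 3: the solutions.** By (12) and (13), every minimal solution has the form $\delta_c$ with $c\in G$. Conversely, let $c\in G$ and $F(\nu)\le^uF(\delta_c)$. If $\nu$ were not a Dirac measure, the point $z$ in (13) would satisfy $z\preceq c$. Then $z=c$, contrary to the second part of (13). So $\nu$ is a Dirac measure, and $\nu=\delta_c$ by (12). Hence $\operatorname{Min}_u(F,S)=\operatorname{sMin}_u(F,S)=\{\delta_c:c\in G\}$. $\square$

Finally, we consider finitely many scenarios. Let $(V,E)$ be a finite graph and $P\subset[0,1]^V$ a polytope such that
$$\Lambda:=\{p\in P:p_ip_j=0\text{ for all }ij\in E\}$$
is nonempty. Let $S:=\{t(p,1):p\in P,\ t\in[0,1]\}\subset\mathbb R^V\times\mathbb R$, and write its points as $x=(\xi,t)$. Given a linear functional $\ell$, let $\mathcal U$ consist of the following maps, written in the standard coordinates of $\mathbb R^2$:
$$(0,0),\qquad\big(\tfrac t4-\tfrac12,\ 1+t\big),\qquad\big(\ell(x)-\tfrac12,\ 1-t\big),\qquad(\xi_i,\xi_j)\quad(ij\in E).$$

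**Lemma 4.3.** *With this notation, $\operatorname{wMin}_u(F_{\mathcal U},S)=W_1\cup W_2$, where*
$$W_1:=\{x=t(p,1):p\in\Lambda,\ t\in[0,1],\ \ell(x)\le1/2\},\qquad W_2:=\Lambda\times\{1\}.$$

**Proof.** We have $F_{\mathcal U}(0)=\{(0,0),(-\frac12,1)\}$. The first two scenarios show that $F_{\mathcal U}(0)\le^uF_{\mathcal U}(x)$ for all $x\in S$. Hence $x$ fails to be weak minimal exactly when $F_{\mathcal U}(0)\ll^uF_{\mathcal U}(x)$, and in particular $0$ is weak minimal.

If $t>0$, the second scenario strictly dominates $(-\frac12,1)$ from above. So $x$ fails to be weak minimal exactly when some scenario has two positive coordinates at $x$. This happens if and only if either $\xi_i\xi_j>0$ for some $ij\in E$, or $\ell(x)>1/2$ and $t<1$. $\square$

**Theorem 4.4.** *Consider linear problems with finitely many scenarios on polytopes.*

- (i) *Every nonempty finite simplicial complex is homotopy equivalent to the robust weakly efficient set of such a problem.*
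- (ii) *Given rational inequalities defining $S$, a list of rational scenarios, and two rational robust weakly efficient solutions, it is PSPACE-hard to decide whether these solutions lie in the same connected component of the robust weakly efficient set.*

**Proof.** (i) After barycentric subdivision, we may assume that a set of vertices spans a simplex whenever its elements are pairwise adjacent. Let $V$ be the vertex set, $E$ the set of nonadjacent pairs, and $P$ the standard simplex. Then $\Lambda$ is the given complex.

Fix $i_0\in V$ and take $\ell(x):=t-\xi_{i_0}$. The set $W_1$ is star-shaped about $0$. The set $W_1\cap W_2$ is a copy of $\{p\in\Lambda:p_{i_0}\ge1/2\}$, which is star-shaped about the vertex $i_0$. All these sets are compact polyhedra, and collapsing a contractible subpolyhedron preserves the homotopy type. Therefore
$$W_1\cup W_2\simeq(W_1\cup W_2)/W_1\cong W_2/(W_1\cap W_2)\simeq\Lambda .$$

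(ii) The following problem is PSPACE-complete [9]. We are given a graph $(V,E)$, an integer $k$, and independent sets $I,I'$ of size at least $k$. We ask whether $I$ can be changed into $I'$ by adding or deleting one vertex at a time, through independent sets of size at least $k$.

Take $P:=\{p\in[0,1]^V:\sum_ip_i\ge k\}$ and $\ell(x):=t$. Then $S$ is defined by $0\le\xi_i\le t\le1$ and $\sum_i\xi_i\ge kt$, so the construction takes polynomial time. The compact sets $W_1$ and $W_2$ are disjoint. Hence $(\mathbf 1_I,1)$ and $(\mathbf 1_{I'},1)$ lie in one component of $W_1\cup W_2$ if and only if $\mathbf 1_I$ and $\mathbf 1_{I'}$ lie in one component of $\Lambda$.

Now $\Lambda$ is the union of the polytopes $P_A:=\{p\in P:\operatorname{supp}p\subset A\}$, where $A$ runs over the independent sets of size at least $k$. We have $\mathbf 1_A\in P_A$, and $P_A\cap P_B\ne\emptyset$ if and only if $|A\cap B|\ge k$. So $\mathbf 1_I$ and $\mathbf 1_{I'}$ lie in one component exactly when $I$ and $I'$ are joined by a chain of such sets whose consecutive intersections have size at least $k$. Passing through these intersections turns such a chain into a sequence of single additions and deletions. Conversely, every permitted sequence of additions and deletions is such a chain. $\square$
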